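\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vom}{\boldsymbol{\omega}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\rec}{\sigma_{\mathrm{relu}}}

\title{Reliably Learning the ReLU Beyond the Sphere}
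\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goel, Kanade, Klivans and Thaler showed that a ReLU can be reliably learned
over the Euclidean sphere in time $2^{O(1/\eps)}\poly(n)$, and gave evidence
that no bound $g(\eps)\poly(n)$ is possible over the hypercube. We ask which
domains behave like the sphere. Let inputs range over the unit ball of a
norm and weights over the dual ball. For every norm invariant under sign
changes, the answer is governed by one integer $\kappa$: the largest
dimension of an approximate cube spanned by disjointly supported vectors in
either ball.

For all symmetric norms and all unitarily invariant matrix norms, we learn
the ReLU, and any Lipschitz activation, in time $\kappa^{O(1/\eps)}\poly(n)$
under arbitrary distributions and labels. Once $\kappa\ge\eps^{-2}$, the
exponent is optimal for kernels that uniformly approximate ReLUs, and for
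statistical query learning of Lipschitz activations. The ReLU has a
statistical query learner of complexity $g(\eps)\poly(n)$ if and only if
$\kappa=n^{o(1)}$.

The algorithm uses a new ``graded'' polynomial kernel, which works even when
the norm is polynomially far from Euclidean. As byproducts we obtain
algorithms for neural networks over these domains and a proof of a
sparsification conjecture of Andoni, B{\l}asiok and Filtser.
\end{abstract}

\section{Introduction}

Let $X=(\R^n,\|\cdot\|)$ be a normed space with unit ball $\B_X$, and let
$X^*=(\R^n,\|\cdot\|_*)$ be its dual. A ReLU over $X$ is a function
$\vx\mapsto\max(0,\vw\cdot\vx)$ from $\B_X$ to $[0,1]$, where
$\vw\in\B_{X^*}$. The dual ball is exactly the set of weights for which
$|\vw\cdot\vx|\le1$ on the whole domain.

Goel, Kanade, Klivans and Thaler~\cite{GKKT} studied two domains. Over the
Euclidean sphere or ball, they learn a ReLU in time $2^{O(1/\eps)}\poly(n)$
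from arbitrarily labeled examples, while keeping the false-positive rate
below $\eps$. Over the hypercube, they show that time $g(\eps)\poly(n)$ would
give a fast algorithm for sparse parity with noise. They attribute the
difficulty to $|\vw\cdot\vx|$ being unbounded.

Boundedness cannot be the whole explanation. The ReLU is homogeneous, so a
hard instance can be scaled until $|\vw\cdot\vx|\le 1$, which changes only
$\eps$. The shape of the domain must matter.

\begin{problem}\label{prob}
For which norms can a ReLU be learned in time $g(\eps)\poly(n)$? For which
can it be learned in time $2^{O(1/\eps)}\poly(n)$, as on the sphere?
\end{problem}

The algorithm of~\cite{GKKT} is a kernel method, which suggests that the norm
must be close to Euclidean. Already for $\ell_3^n$, enclosing the two balls in
Euclidean balls gives only the bound $2^{O(n^{1/6}/\eps)}$. We show that
distance from the Euclidean norm is the wrong measure. For a broad class of
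norms, the only obstacle is a large cube inside the domain or inside the set
of weights.

\subsection{The Cube Number of a Norm}

A norm is \emph{unconditional} if it is invariant under changing the signs of
coordinates. It is \emph{symmetric} if it is also invariant under permuting
them.

\begin{definition}[Cube Number]
A \emph{cube of size $m$} in an unconditional space is a family of disjointly
supported vectors $\vf_1,\dots,\vf_m$, each of norm at least $1$, whose sum
has norm at most $2$. The \emph{cube number} $\kappa=\kappa(X)$ is the
largest size of a cube in $X$ or in $X^*$.
\end{definition}

We assume $n\ge2$, so $2\le\kappa\le n$. Here are some examples, with
$p^*=\max(p,p/(p-1))$.
\begin{center}
\begin{tabular}{ll}
\hline
Norm & Cube number\\ \hline
$\ell_p$, $1<p<\infty$ & $\min(n,\lfloor2^{p^*}\rfloor)$\\
weak $\ell_p$, fixed $1<p<\infty$ & at most $(\log n)^{O(1)}$\\
sum of the $s$ largest absolute values, any $s$ & $\Omega(\sqrt n)$\\
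$\ell_1$ and $\ell_\infty$ & $n$\\ \hline
\end{tabular}
\end{center}
The second row holds because weak $\ell_p$ is within a factor
$O(\log n)^{1/p}$ of $\ell_p$. In the third, blocks of $s$ coordinates give a
cube of size $\lfloor n/s\rfloor$, and $s$ basis vectors give a cube in the
dual.

Every unitarily invariant norm on $n\times n$ matrices, such as a Schatten
norm, is a symmetric norm of the singular values. We assign it the cube
number of that symmetric norm.

\subsection{Our Contributions}

In this introduction the loss is convex, bounded and $O(1)$-Lipschitz, and
the failure probability is constant. Hypotheses may be improper.

\begin{theorem}\label{thm:main}
Let $X$ have a symmetric norm or a unitarily invariant matrix norm. Then
ReLUs over $X$ are reliably and agnostically learnable in time
$\kappa^{O(1/\eps)}\poly(n)$. The same holds for the class of all neurons
$\sigma(\vw\cdot\vx)$ with a $1$-Lipschitz activation $\sigma$. For every
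unconditional norm, both classes are learnable with statistical query (SQ)
complexity $\kappa^{O(1/\eps)}$.
\end{theorem}

Explicit polynomial regression takes time $n^{O(1/\eps)}$, so the theorem
replaces the dimension by the cube number. In particular, the bound
$2^{O(1/\eps)}\poly(n)$ of~\cite{GKKT} holds for every family of symmetric or
unitarily invariant norms with bounded $\kappa$. Section~\ref{sec:networks}
extends the result to networks. For example, depth-two sigmoid networks are
then agnostically learnable in time $\poly(n,1/\eps)$.

\subsection{Hardness}

The dependence on $\kappa$ is necessary for each individual norm.

\begin{theorem}\label{thm:lower}
Let $X$ be unconditional, let $\eps$ be sufficiently small, and suppose
$\kappa\ge\eps^{-2}$. Any kernel that uniformly $\eps$-approximates all ReLUs
over $X$ needs norm $\kappa^{\Omega(1/\eps)}$. Under the absolute loss, the SQ
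complexity is $\kappa^{\Omega(\eps^{-2/3})}$ for ReLUs and
$\kappa^{\Omega(1/\eps)}$ for neurons with $1$-Lipschitz activations.
\end{theorem}

Together, the two theorems give the following answer to Problem~\ref{prob}.

\begin{corollary}\label{cor:dichotomy}
Let $X_n$ be an $n$-dimensional unconditional space for each $n$. Under the
absolute loss, ReLUs over $X_n$ are reliably learnable with SQ complexity
$g(\eps)\poly(n)$, for some $g$, if and only if $\kappa(X_n)=n^{o(1)}$. If
this holds and the norms are symmetric, they are also learnable in time
$g(\eps)\poly(n)$.
\end{corollary}

\subsection{Techniques and Related Work}

As in~\cite{GKKT} and Shalev-Shwartz et al.~\cite{SSSS}, we replace the
activation by a polynomial of degree $O(1/\eps)$ and learn that polynomial
with a kernel. The new step is the kernel. We write $x_i=2^{a_i}\xi_i$ and
$w_i=2^{b_i}\omega_i$, where $\vxi$ and $\vom$ lie in the Euclidean ball and
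the \emph{grades} $a_i,b_i$ are integers. Each term of $(\vw\cdot\vx)^j$ is
then a term of $(\vom\cdot\vxi)^j$ times $2^c$, where $c$ is a sum of grades.
The absence of large cubes lets us grade $\vx$ and $\vw$ separately so that
terms with $c$ above a cutoff $T$ are negligible. Below the cutoff,
\[
2^c=2^T\cdot2^{-|c-T|},
\]
and the last factor is a value of the Laplace kernel. So it suffices to
attach one Laplace feature to each monomial.

The closest learning results that we know concern $\ell_p$ with $p\ge2$.
Zhang et al.~\cite{ZLWJ} minimize Lipschitz losses of $\vw\cdot\vx$ in time
$2^{O(p\log(1/\eps)/\eps^2)}\poly(n)$, whereas Theorem~\ref{thm:main} gives
$2^{O(p/\eps)}\poly(n)$. Their learner is proper and allows nonconvex losses.
Diakonikolas et al.~\cite{DKM} separate $p<\infty$ from $p=\infty$ for proper
learning of margin halfspaces. Salzo and Suykens~\cite{SS} give a multilinear
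substitute for kernels when $p$ is an even integer.

Our geometric input comes from Banach space theory. Lemma~\ref{lem:measure}
is a finite, quantitative combination of the lattice case of the
Maurey--Pisier theorem (see~\cite[Section 1.f]{LT}) and a factorization
theorem of Pisier~\cite{P86}, and its proof follows those ideas. Pisier also
connected lattices to Hilbert space by interpolation~\cite{P79,P10}. For
bounded $\kappa$, the existence of a Hilbertian approximation to
$\vw\cdot\vx$ is implicit in that work. We add an efficiently computable
kernel for all degrees, with the optimal dependence on $\kappa$.

Andoni, B{\l}asiok and Filtser~\cite{ABF} related copies of $\ell_\infty^k$
in a symmetric space to the one-way communication complexity of
$\vw\cdot\vx$. We prove their sparsification conjecture in
Section~\ref{sec:sparse}. Our lower bounds embed Sherstov's pattern
matrices~\cite{She11} in a cube.

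\section{Preliminaries}

\subsection{Notation}

Logarithms have base $2$, and $[n]=\{1,\dots,n\}$. For $A\subseteq[n]$, the
vector $\vx_A$ agrees with $\vx$ on $A$ and is zero elsewhere. For
nonnegative weights $u_i$ we write $u(A)=\sum_{i\in A}u_i$. Let
$\rec(t)=\max(0,t)$, and let $\clip(t)$ be the point of $[0,1]$ nearest
to~$t$.

An unconditional norm is monotone in the absolute values of the coordinates.
Its dual is unconditional, and
\begin{equation}\label{eq:holder}
\sum_{i\in A}|w_ix_i|\le\|\vw_A\|_*\,\|\vx_A\|.
\end{equation}
Rescaling coordinates changes neither $\kappa$ nor the learning problem, so
we assume $\|\ve_i\|=1$. All coordinates of vectors in $\B_X$ and $\B_{X^*}$
then lie in $[-1,1]$.

Algorithms are given $\kappa$ and an oracle that evaluates the norm. We count
real arithmetic operations and oracle calls, and charge $\poly(n)$ for a
singular value decomposition.

\subsection{Learning Models}

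Let $\C$ be a class of functions $\B_X\to[0,1]$, and let $\D$ be an arbitrary
distribution on $\B_X\times[0,1]$. The loss $\ell:[0,1]^2\to[0,1]$ is convex
and $L$-Lipschitz in its first argument, with $L\ge1$. An \emph{agnostic}
learner outputs, with probability $1-\delta$, a hypothesis whose expected
loss is at most $\eps$ above the infimum over $\C$.

\begin{definition}[Reliable Learning~\cite{KKM,GKKT}]
Put
\[
\Lo_{=0}(h)=\Pr_{\D}[h(\vx)\ne0\text{ and }y=0],\qquad
\Lo_{>0}(h)=\E_{\D}[\ell(h(\vx),y)\,\mathbb{I}(y>0)].
\]
A \emph{reliable} learner outputs, with probability $1-\delta$, an $h$ such
that $\Lo_{=0}(h)\le\eps$ and $\Lo_{>0}(h)\le\Lo_{>0}(c)+\eps$ for all
$c\in\C$ with $\Lo_{=0}(c)=0$.
\end{definition}

An SQ learner~\cite{Kearns} sees $\D$ only through expectations of
$[-1,1]$-valued functions of its choice, each reported with adversarial error
at most $\tau\le1$. If it makes $Q$ queries and succeeds with probability
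$2/3$, its \emph{SQ complexity} is $Q/\tau^2$.

\subsection{Kernel Methods and Generalization Bounds}

A \emph{feature map} $\psi$ sends $\B_X$ into the unit ball of a Hilbert
space. Its kernel is $\langle\psi(\vx),\psi(\vx')\rangle$. It
\emph{$\eta$-approximates $f$ with norm $B$} if some vector $\vv$ of norm at
most $B$ satisfies $|\langle\vv,\psi(\vx)\rangle-f(\vx)|\le\eta$ for all
$\vx\in\B_X$.

\begin{theorem}[Zinkevich~\cite{Zin}, Cesa-Bianchi et al.~\cite{CCG}]
\label{thm:sgd}
Let $\Lambda(\cdot,y)$ be convex and $G$-Lipschitz for every $y$. With
probability $1-\delta$, averaged projected stochastic gradient descent on $m$
examples minimizes $\E\,\Lambda(\langle\vv,\psi(\vx)\rangle,y)$ over the ball
of radius $B$ to within $O(GB\sqrt{\log(2/\delta)/m})$.
\end{theorem}

The iterates are linear combinations of the features of the examples, so the
method needs only $O(m^2)$ kernel evaluations.

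\subsection{Approximation Theory}

The \emph{weight} of a polynomial is the sum of the absolute values of its
coefficients. The next lemma combines Jackson's theorem with the coefficient
bound of Sherstov~\cite[Lemma 4.1]{She12}, as in~\cite{GKKT}.

\begin{lemma}\label{lem:jackson}
Every $1$-Lipschitz $\sigma:[-1,1]\to[-1,1]$ is uniformly within $\eta$ of a
polynomial $[-1,1]\to[-1,1]$ of degree $O(1/\eta)$ and weight
$2^{O(1/\eta)}$.
\end{lemma}

\section{Reliably Learning the ReLU}

\subsection{Overview of the Algorithm and Its Analysis}

For each input $\vx$, the algorithm finds a probability vector that records
where the norm of $\vx$ is located (Section~\ref{sec:control}). From it, the
algorithm computes a grading of $\vx$ (Section~\ref{sec:grading}). It then
minimizes a convex loss using a kernel on graded vectors
(Sections~\ref{sec:kernel} and~\ref{sec:hyp}). Weight vectors are graded only
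in the analysis. Throughout, we fix
\[
q_0=\lceil\log(2\kappa+2)\rceil\ge3,\qquad r=8q_0,\qquad\gamma=\frac1{2r}.
\]

\subsection{Controls}\label{sec:control}

\begin{lemma}\label{lem:measure}
Let $X$ be unconditional, and let $m,\Delta\ge2$. Suppose that any $m$
disjointly supported vectors of norm at least $1$ have a sum of norm greater
than $\Delta$. Let $q\ge1$ satisfy $\Delta^q\ge2m$. Then for each
$\vx\in\B_X$ there is a probability vector $u$ with
\[
\|\vx_A\|\le\tfrac32\Delta\,u(A)^{1/q}\qquad\text{for all }A\subseteq[n].
\]
\end{lemma}

\begin{proof}
Assume $\vx\ne0$. By induction on $j$, any $m^j$ disjointly supported vectors
of norm at least $1$ have a sum of norm at least $\Delta^j$. Take a partition
$A_1,A_2,\dots$ of $[n]$, ordered so that $\beta_l=\|\vx_{A_l}\|$ is
nonincreasing. Then $\beta_l\le\Delta^{-j}$ whenever $l\ge m^j$, and so
\[
\Phi:=\sum_l\beta_l^q\le\sum_{j\ge0}m^{j+1}\Delta^{-jq}\le2m\le\Delta^q.
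\]

Fix a partition that maximizes $\Phi$. Choose $\vg_l\in\B_{X^*}$ with
$\vg_l\cdot\vx_{A_l}=\beta_l$, and put $\mu_i=|g_{l,i}x_i|$ for $i\in A_l$.
By~\eqref{eq:holder}, $\mu(S)\le\|\vx_S\|$ for $S\subseteq A_l$, with
equality for $S=A_l$. Hence $u_i=\beta_l^{q-1}\mu_i/\Phi$, for $i\in A_l$,
defines a probability vector.

Given $A$, compare with the partition formed by $A$ and the sets
$A_l\setminus A$. Maximality and the convexity of $t^q$ give
\[
\Phi\ge\|\vx_A\|^q+\sum_l\bigl(\beta_l-\mu(A\cap A_l)\bigr)^q
\ge\|\vx_A\|^q+\Phi-q\,\Phi\,u(A).
\]
Thus $\|\vx_A\|^q\le q\Delta^qu(A)$. Finally, $q^{1/q}<3/2$.
\end{proof}

Taking $m=\kappa+1$ and $\Delta=2$, we get for each $\vx\in\B_X$ a
probability vector with
\begin{equation}\label{eq:three}
\|\vx_A\|\le3\,u(A)^{1/q_0}\qquad\text{for all }A.
\end{equation}
The same is true in $X^*$. The proof maximizes over all partitions, so for
the algorithm we use a weaker notion.

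\begin{definition}[Control]
A \emph{control} for $\vx\in\B_X$ is a probability vector $u$ such that
$u_i\ge1/(2n)$ for all $i$, and $\|\vx_A\|\le2u(A)^{1/r}$ for all $A$.
Controls for $\vw\in\B_{X^*}$ are defined using the dual norm.
\end{definition}

\begin{lemma}\label{lem:control}
If $X$ is unconditional, every vector in $\B_X$ or $\B_{X^*}$ has a control.
If $X$ is symmetric, a control for $\vx\in\B_X$ can be computed in time
$\poly(n)$.
\end{lemma}

\begin{proof}
It suffices to find a probability vector with
\begin{equation}\label{eq:eleven}
\|\vx_A\|\le11\,u(A)^{1/(2q_0)}\qquad\text{for all }A.
\end{equation}
Indeed, the average $u'$ of $u$ and the uniform distribution then satisfies
$\|\vx_A\|\le16u'(A)^{1/(2q_0)}$. Since $\|\vx_A\|\le1$, we get
$\|\vx_A\|\le\|\vx_A\|^{1/4}\le2u'(A)^{1/r}$. Existence now follows
from~\eqref{eq:three}.

Suppose $X$ is symmetric. Sort the coordinates so that
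$|x_1|\ge\dots\ge|x_n|$, and form the blocks $I_j=[2^j,2^{j+1})\cap[n]$ for
$0\le j\le\log n$. For a set $J$ of blocks, let $I_J$ be their union. Find a
probability vector $\lambda$ on the blocks such that
\[
\lambda(J)\ge(\|\vx_{I_J}\|/3)^{q_0}\qquad\text{for all }J.
\]
There are at most $2n$ sets $J$, and the system is feasible
by~\eqref{eq:three}. Its matrix has entries $0$ and $1$, so it can be solved
in strongly polynomial time~\cite{Tardos}. Let $u$ spread $\lambda_j$
uniformly over $I_j$.

To check~\eqref{eq:eleven}, fix $A$ and put $\rho=\sqrt{u(A)}$. If $\rho=0$,
then $\vx$ vanishes on every block that meets $A$. Otherwise let $J$ be the
set of blocks with $|A\cap I_j|>\rho|I_j|$. Then $\lambda(J)\le\rho$, so
$\|\vx_{A\cap I_J}\|\le3\rho^{1/q_0}$.

It remains to treat $A'=A\setminus I_J$. Define $\bar x_i=|x_{2^j}|$ for
$i\in I_j$. Then $|x_i|\le\bar x_i\le|x_{\lceil i/2\rceil}|$, and separating
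odd from even coordinates shows $\|\bar\vx\|\le2$. There are
$\lfloor1/\rho\rfloor\ge1/(2\rho)$ disjoint sets that each meet every block
in as many points as $A'$ does. By symmetry, $\bar\vx$ has norm
$\|\bar\vx_{A'}\|$ on each of them. Apply~\eqref{eq:three} to $\bar\vx/2$.
One of these sets has mass at most $2\rho$ under the resulting probability
vector, so $\|\vx_{A'}\|\le\|\bar\vx_{A'}\|\le6(2\rho)^{1/q_0}$. Since
$3+6\cdot2^{1/3}<11$, inequality~\eqref{eq:eleven} follows.
\end{proof}

\subsection{Gradings}\label{sec:grading}

Fix a control $u$ for each $\vx\in\B_X$, and define
\[
a_i=\left\lceil\log\max\left(\frac{|x_i|}{\sqrt{u_i}},
\frac1{\sqrt{2n}}\right)\right\rceil,\qquad
\vxi^{(a)}=2^{-a}\sum_{i:\,a_i=a}x_i\ve_i .
\]
The maximum lies in $[1/\sqrt{2n},\sqrt{2n}]$, so $|a_i|=O(\log n)$. As
$(2^{-a_i}x_i)^2\le u_i$, we have
\begin{equation}\label{eq:grading}
\vx=\sum_a2^a\vxi^{(a)},\qquad
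\vxi^{(a)}\cdot\vxi^{(a')}=0\ \ (a\ne a'),\qquad
\sum_a\|\vxi^{(a)}\|_2^2\le1.
\end{equation}
We call this the \emph{grading} of $\vx$. In the same way, a control $v$ for
$\vw\in\B_{X^*}$ gives grades $b_i$ and a grading $\vw=\sum_b2^b\vom^{(b)}$.
Although the two gradings are chosen independently, high grades contribute
little to $\vw\cdot\vx$.

\begin{lemma}\label{lem:moment}
For all $\vx\in\B_X$ and $\vw\in\B_{X^*}$, and any choice of controls,
$\sum_i|w_ix_i|\,2^{\gamma(a_i+b_i)}\le4$. Consequently,
\begin{equation}\label{eq:key}
\sum_{a,b}2^{(1+\gamma)(a+b)}\,\bigl|\vom^{(b)}\cdot\vxi^{(a)}\bigr|\le4.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu_i=|w_ix_i|$, so that $\nu([n])\le1$. Put $U_i=\max(1,\nu_i/u_i)$ and
$V_i=\max(1,\nu_i/v_i)$. For $t\ge1$, the set $A=\{i:U_i^\gamma>t\}$
satisfies $u(A)\le t^{-2r}$. Therefore $\nu(A)\le\|\vx_A\|\le2t^{-2}$, and
\[
\sum_i\nu_iU_i^\gamma\le1+\int_1^\infty2t^{-2}\,dt=3.
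\]
The control for $\vw$ gives $\sum_i\nu_iV_i^\gamma\le3$ in the same way.

If either of the maxima defining $a_i$ and $b_i$ equals $1/\sqrt{2n}$, their
product is at most $1$. Otherwise it is $\nu_i/\sqrt{u_iv_i}$. In both cases
$2^{a_i+b_i}\le4\sqrt{U_iV_i}$. By Cauchy--Schwarz,
$\sum_i\nu_i2^{\gamma(a_i+b_i)}\le3\cdot4^\gamma\le4$. Grouping coordinates
by $(a_i,b_i)$ gives~\eqref{eq:key}.
\end{proof}

From here on we use only~\eqref{eq:grading} and~\eqref{eq:key}. Both extend
to matrices, with the trace inner product.

\begin{lemma}\label{lem:matrix}
For a unitarily invariant norm on $n\times n$ matrices, the unit ball and the
dual ball have gradings that satisfy~\eqref{eq:grading} and~\eqref{eq:key},
with grades $O(\log n)$ in absolute value. The grading of an input can be
computed in time $\poly(n)$.
\end{lemma}

\begin{proof}
Let $X$ be the underlying symmetric space. By von Neumann's trace
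inequality, the dual matrix norm is the $X^*$-norm of the singular values.
Take singular value decompositions $\sum_ix_i\vf_i\vg_i^{\top}$ of the input
and $\sum_jw_j\vf'_j(\vg'_j)^{\top}$ of the weight matrix. Grade
$(x_i)\in\B_X$ and $(w_j)\in\B_{X^*}$ as above, with these rank-one matrices
in place of the basis vectors. This gives~\eqref{eq:grading}.

The inner product of $\vf_i\vg_i^\top$ and $\vf'_j(\vg'_j)^\top$ is at most
$c_{ij}=\frac12\bigl((\vf_i\cdot\vf'_j)^2+(\vg_i\cdot\vg'_j)^2\bigr)$ in
absolute value. The matrix $(c_{ij})$ is doubly stochastic. By Birkhoff's
theorem, the left side of~\eqref{eq:key} is at most
\[
\sum_{i,j}c_{ij}\,x_iw_j\,2^{\gamma(a_i+b_j)}
\le\max_{\pi}\sum_ix_iw_{\pi(i)}\,2^{\gamma(a_i+b_{\pi(i)})},
\]
where $\pi$ ranges over permutations. Since $X^*$ is symmetric, a permuted
control is a control for the permuted vector. So Lemma~\ref{lem:moment}
bounds each of these sums by $4$.
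\end{proof}

\subsection{The Graded Multinomial Kernel}\label{sec:kernel}

For $a\in\Z$, let $\phi(a)\in\ell_2(\Z)$ have entry
$\frac{\sqrt3}{2}2^{a-i}$ at each position $i\ge a$, and zero elsewhere.
Summing a geometric series gives
$\langle\phi(a),\phi(a')\rangle=2^{-|a-a'|}$.

\begin{definition}[Graded Multinomial Kernel]
For a graded input $\vx$, let $\psi_0(\vx)=\phi(0)$ and
\[
\psi_j(\vx)=\sum_{a_1,\dots,a_j\in\Z}
\vxi^{(a_1)}\otimes\dots\otimes\vxi^{(a_j)}\otimes\phi(a_1+\dots+a_j).
\]
The graded multinomial kernel $\mathsf{GK}_d$ is the kernel of
$\Psi_d=(d+1)^{-1/2}(\psi_0,\dots,\psi_d)$.
\end{definition}

By~\eqref{eq:grading}, the terms of $\psi_j(\vx)$ are orthogonal and their
squared norms sum to at most $1$. So $\Psi_d$ is a feature map. To evaluate
its kernel, form the Laurent polynomial
$H(z)=\sum_{a,a'}\bigl(\vxi^{(a)}\cdot{\vxi'}^{(a')}\bigr)z^{a-a'}$ from the
gradings of $\vx$ and $\vx'$. Then
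\[
\mathsf{GK}_d(\vx,\vx')=\frac1{d+1}\sum_{j=0}^d\sum_{c\in\Z}
2^{-|c|}\,[z^c]\,H(z)^j,
\]
where $[z^c]$ extracts a coefficient. The exponents of $H$ are $O(\log n)$ in
absolute value, so this takes time $\poly(n,d)$. If all grades are zero, we
recover the multinomial kernel of~\cite{GKKT} up to normalization.

\begin{theorem}\label{thm:approx}
Let $P$ be a polynomial in $k$ variables, of degree at most $d\ge1$ and
weight at most $M\ge1$. Let $\vw_1,\dots,\vw_k\in\B_{X^*}$ and $0<\eta<1$.
Then $\Psi_d$ $\eta$-approximates $P(\vw_1\cdot\vx,\dots,\vw_k\cdot\vx)$ with
norm $\kappa^{O(d+\log(M/\eta))}$.
\end{theorem}

\begin{proof}
Let $T=\lceil2r(2d+\log(M/\eta))\rceil$. Consider one monomial
$\prod_{l=1}^j(\vw_l\cdot\vx)$, where $j\le d$ and the $\vw_l$ may repeat.
Using the gradings of the $\vw_l$, define
\[
\vv=2^T\sum_{b_1,\dots,b_j}\vom_1^{(b_1)}\otimes\dots\otimes
\vom_j^{(b_j)}\otimes\phi(T-b_1-\dots-b_j).
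\]
This vector does not depend on $\vx$, and by orthogonality its norm is at
most $2^T$. Write $c=\sum_l(a_l+b_l)$. Summing over all tuples $(a_l)$ and
$(b_l)$,
\begin{align*}
\langle\vv,\psi_j(\vx)\rangle
&=\sum2^{T-|c-T|}\prod_l\bigl(\vom_l^{(b_l)}\cdot\vxi^{(a_l)}\bigr),\\
\prod_l(\vw_l\cdot\vx)
&=\sum2^{c}\prod_l\bigl(\vom_l^{(b_l)}\cdot\vxi^{(a_l)}\bigr).
\end{align*}
The coefficients agree for $c\le T$. For $c>T$ they differ by at most
$2^c\le2^{-\gamma T}2^{(1+\gamma)c}$. By~\eqref{eq:key}, the error is at most
\[
2^{-\gamma T}\prod_{l=1}^j\sum_{a,b}2^{(1+\gamma)(a+b)}
\bigl|\vom_l^{(b)}\cdot\vxi^{(a)}\bigr|
\le2^{-\gamma T}4^d\le\frac\eta M.
\]
Combine these vectors using the coefficients of $P$ and multiply by
$\sqrt{d+1}$. The total error is at most $\eta$, and the norm is at most
$\sqrt{d+1}\,M\,2^T$. Since $r=O(\log\kappa)$, this is the stated bound.
\end{proof}

\subsection{Description of the Output Hypothesis}\label{sec:hyp}

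We adapt the clipping and thresholding of~\cite{GKKT}, enforcing reliability
by a penalty. Let $\eta=\eps/(4L)$. Extend the loss to all real $t$ by
$\tilde\ell(t,y)=\ell(\clip(t),y)+L|t-\clip(t)|$, which is convex and
$L$-Lipschitz. Put
\[
\Lambda(t,y)=\begin{cases}\tilde\ell(t,y)&\text{if }y>0,\\[2pt]
\dfrac{2}{\eps\eta}\max(0,t-\eta)&\text{if }y=0,\end{cases}
\qquad R(f)=\E_{\D}\,\Lambda(f(\vx),y).
\]
The function $\Lambda(\cdot,y)$ is nonnegative, convex and $G$-Lipschitz with
$G=8L/\eps^2$.

\medskip\noindent\textbf{Optimization Problem 1.}
\[
\text{minimize}\quad R\bigl(\langle\vv,\Psi_d(\cdot)\rangle\bigr)
\qquad\text{subject to}\quad\langle\vv,\vv\rangle\le B^2.
\]
The algorithm finds a function $f$ such that $R(f)$ is at most $\eps/4$ above
the optimal value. It outputs
\[
h(\vx)=\begin{cases}0&\text{if }f(\vx)\le2\eta,\\
\clip(f(\vx))&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:learn}
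Suppose $\Psi_d$ $\eta$-approximates every $c\in\C$ with norm $B\ge1$. Then
$\C$ is reliably and agnostically learnable with
$\poly(B,L,1/\eps,\log(2/\delta))$ examples, kernel evaluations and other
operations. It is also learnable in both senses with SQ complexity
$\poly(B,L,1/\eps)$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:sgd} finds $f$ within the stated resources. Since
$R(0)\le1$, we have $R(f)\le2$. Whenever $h(\vx)\ne0$ and $y=0$, we have
$\Lambda(f(\vx),y)\ge2/\eps$. Hence $\Lo_{=0}(h)\le\eps$.

Let $c\in\C$ satisfy $\Lo_{=0}(c)=0$, and let $f_c$ be its approximation.
Almost surely $f_c(\vx)\le\eta$ when $y=0$, so
$R(f_c)\le\Lo_{>0}(c)+L\eta$. As $|h-\clip(f)|\le2\eta$,
\[
\Lo_{>0}(h)\le R(f)+2L\eta\le\Lo_{>0}(c)+3L\eta+\eps/4=\Lo_{>0}(c)+\eps.
\]
For agnostic learning, use $\tilde\ell$ for all labels and output $\clip(f)$.

The SQ bound follows by a standard random projection. The features span a
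finite-dimensional space. Let $\Pi$ map it to $\R^m$ with independent
$N(0,1/m)$ entries. Under $\Pi$, the inner product of two unit vectors is
preserved in expectation and has variance at most $2/m$. Let
$\Psi'(\vx)=\Pi\Psi_d(\vx)$ if this has norm at most $2$, and let
$\Psi'(\vx)=0$ otherwise. For an optimal $\vv$, the Chebyshev and Markov
inequalities show that with probability $2/3$ we have $\|\Pi\vv\|_2\le2B$ and
\[
\E_{\D}\bigl|\langle\Pi\vv,\Psi'(\vx)\rangle
-\langle\vv,\Psi_d(\vx)\rangle\bigr|=O(B/\sqrt m).
\]
So for $m=O((GB/\eps)^2)$ it suffices to solve, to within $\eps/8$, the
$m$-dimensional problem with features $\Psi'$ and radius $2B$. Projected
subgradient descent does this in $\poly(GB/\eps)$ steps, even if each
subgradient has Euclidean error $\eps/(64B)$. Each coordinate of a
subgradient is one statistical query (cf.~\cite{FGV}).
\end{proof}

\subsection{Formal Version of Theorem~\ref{thm:main} and Its Proof}

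\begin{theorem}[Formal Version of Theorem~\ref{thm:main}]\label{thm:formal}
Let $X$ have an unconditional norm or a unitarily invariant matrix norm. Let
$\C$ be any class of functions $\sigma(\vw\cdot\vx)$, where $\vw\in\B_{X^*}$
and $\sigma:[-1,1]\to[0,1]$ is $1$-Lipschitz. Then $\C$ is reliably and
agnostically learnable with SQ complexity $\kappa^{O(L/\eps)}$. If the norm
is symmetric or unitarily invariant, or more generally if controls can be
computed in time $\poly(n)$, then $\C$ is learnable in both senses in time
$\kappa^{O(L/\eps)}\poly(n,\log(2/\delta))$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:jackson}, each $\sigma$ is within $\eta/2$ of a polynomial
of degree $d=O(L/\eps)$ and weight $2^{O(d)}$. Apply
Theorem~\ref{thm:approx} to this polynomial with error $\eta/2$. It shows
that $\Psi_d$ $\eta$-approximates every member of $\C$ with norm
$B=\kappa^{O(L/\eps)}$. Now apply Lemma~\ref{lem:learn}. For the time bound,
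Lemmas~\ref{lem:control} and~\ref{lem:matrix} show that each kernel
evaluation takes time $\poly(n,d)$.
\end{proof}

\subsection{An Implication for Sparsifying Inner Products}\label{sec:sparse}

Suppose that $\ell_\infty^k$ does not embed linearly in a symmetric space $X$
with distortion $1/\eps$. Andoni et al.~\cite{ABF} showed that each
$\vx\in\B_X$ can be replaced by a random vector with
$k^{O(\log\log k)}\log^2n$ nonzero entries, preserving any fixed
$\vw\cdot\vx$ to within $O(\eps)$ with probability $2/3$. Their Conjecture~9
states that $k^{O(1)}$ entries suffice. Lemma~\ref{lem:measure} proves this
without using permutation invariance.

\begin{theorem}
Let $X$ be unconditional and $\eps\le1/2$. Suppose $\ell_\infty^k$ does not
embed in $X$ with distortion $1/\eps$. For each $\vx\in\B_X$ there is a
random vector $\hat\vx$ with at most $8k^5$ nonzero entries such that
$\Pr[\,|\vw\cdot\hat\vx-\vw\cdot\vx|\le9\eps\,]\ge2/3$ for every
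$\vw\in\B_{X^*}$.
\end{theorem}

\begin{proof}
If $k>n$, take $\hat\vx=\vx$. Otherwise put $\Delta=1/\eps$. Any $k$
disjointly supported vectors of norm at least $1$, with sum of norm at most
$\Delta$, would span a forbidden copy of $\ell_\infty^k$. Considering basis
vectors shows in particular that $k>\Delta$. So Lemma~\ref{lem:measure}
applies with $m=k$ and $\Delta^q=2k$. Let $u$ be the resulting probability
vector.

Let $\hat\vx$ be the average of $8k^5$ independent copies of
$(x_i/u_i)\ve_i$, where $i\sim u$. This is unbiased, since $u_i=0$ forces
$x_i=0$. Fix $\vw$ and let $A=\{i:|w_ix_i|>8k^3u_i\}$. Then
$u(A)\le\Delta^{-3q}$, so
$\sum_{i\in A}|w_ix_i|\le\frac32\Delta^{-2}\le\eps$. The coordinates in $A$
therefore contribute at most $2\eps$ to $\E|\vw\cdot(\hat\vx-\vx)|$. The
contribution of the other coordinates has mean zero and variance at most
\[
\frac1{8k^5}\sum_{i\notin A,\ u_i>0}\frac{(w_ix_i)^2}{u_i}
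\le k^{-2}\le\eps^2.
\]
Hence $\E|\vw\cdot(\hat\vx-\vx)|\le3\eps$, and Markov's inequality finishes
the proof.
\end{proof}

\section{Networks of ReLUs}\label{sec:networks}

Theorem~\ref{thm:approx} does not depend on the number of linear forms, so it
also applies to networks of any width. Fix a $1$-Lipschitz activation
$\sigma:[-1,1]\to[-1,1]$. Let $\mathcal N_0$ be the class of functions
$\vw\cdot\vx$ with $\vw\in\B_{X^*}$. Let $\mathcal N_D$ consist of the finite
sums $\sum_j\alpha_j\sigma(g_j)$ with $g_j\in\mathcal N_{D-1}$ and
$\sum_j|\alpha_j|\le1$. In this section labels lie in $[-1,1]$, $L=O(1)$ and
$\eps\le1/2$.

\begin{corollary}
Let $X$ have a symmetric norm or a unitarily invariant matrix norm. For
constant $D\ge1$, the class $\mathcal N_D$ is agnostically learnable in time
$\kappa^{O(1/\eps^D)}\poly(n)$. For the sigmoid activation, $\mathcal N_1$ is
agnostically learnable in time $(1/\eps)^{O(\log\kappa)}\poly(n)$.
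\end{corollary}

\begin{proof}
Replace $\sigma$ by the polynomial of Lemma~\ref{lem:jackson} with error
$\eta/(2D)$ and degree $d_0=O(1/\eps)$. All values stay in $[-1,1]$ and the
errors add across layers, so the output changes by at most $\eta/2$. The new
network is a polynomial of degree at most $d_0^D$ in the first-layer linear
forms. The bounds $M_l$ on the weight after $l$ layers satisfy $M_0=1$ and
$M_l\le2^{O(d_0)}M_{l-1}^{d_0}$, so $\log M_D=O(d_0^D)$. Apply
Theorem~\ref{thm:approx} and Lemma~\ref{lem:learn}, after mapping $[-1,1]$
affinely onto $[0,1]$.

The Taylor series of the sigmoid has radius of convergence $\pi$. So a
truncation of degree $O(\log(1/\eps))$ and weight $O(1)$ can be used instead.
\end{proof}

\section{Hardness of Learning ReLU}

We first use a cube to embed a pattern matrix~\cite{She11} in the inner
product. Fix integers $t,N\ge1$. A \emph{string} is an
$s\in\{\pm1\}^{t\times N}$, and a \emph{clause} is a pair
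$c=(i,\zeta)\in[N]^t\times\{\pm1\}^t$. Together they determine
\[
z_l=\zeta_l\,s_{l,i_l}\quad(l\in[t]),\qquad Z=\sum_lz_l,\qquad
z_S=\prod_{l\in S}z_l\quad(S\subseteq[t]).
\]
If one of $s,c$ is fixed and the other is uniform, then $z$ is uniform on
$\{\pm1\}^t$.

\begin{definition}
$X$ \emph{contains a $(t,N)$-pattern} if there are maps $F$ on strings and
$F'$ on clauses, one into $\B_X$ and the other into $\B_{X^*}$, such that
$F(s)\cdot F'(c)=Z/(2t)$.
\end{definition}

\begin{lemma}\label{lem:pattern}
An unconditional space contains a $(t,N)$-pattern whenever $tN\le\kappa$. The
space $\ell_p^n$ contains one whenever $N\le2^{p^*}$ and $tN\le n$.
\end{lemma}

\begin{proof}
The definition is symmetric in $X$ and $X^*$, so assume that $X$ has a cube
$(\vf_{l,i})_{l\in[t],i\in[N]}$. Choose $\vg_{l,i}\in\B_{X^*}$, supported
within the support of $\vf_{l,i}$, with $\vg_{l,i}\cdot\vf_{l,i}=1$. Take
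$F(s)=\frac12\sum_{l,i}s_{l,i}\vf_{l,i}$ and
$F'(c)=\frac1t\sum_l\zeta_l\vg_{l,i_l}$.

For $\ell_p^n$ we may likewise assume $p=p^*$. Take $F(s)=s/(2t^{1/p})$ and
$F'(c)=t^{1/p-1}\sum_l\zeta_l\ve_{l,i_l}$.
\end{proof}

The next lemma is a form of Sherstov's spectral bound for pattern matrices.

\begin{lemma}\label{lem:fourier}
Let $\alpha$ and $\beta$ map strings and clauses, respectively, into a
Hilbert space. For independent uniform $s$ and $c$,
\[
\sum_{S\subseteq[t]}N^{|S|/2}\,
\bigl|\E[\langle\alpha(s),\beta(c)\rangle z_S]\bigr|
\le\bigl(\E\|\alpha(s)\|_2^2\cdot\E\|\beta(c)\|_2^2\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\hat\alpha$ be the Fourier transform of $\alpha$, and let $\hat\beta_i$
be that of $\beta(i,\cdot)$. Put $U(S,i)=\{(l,i_l):l\in S\}$. The expectation
indexed by $S$ equals $\E_i\langle\hat\alpha(U(S,i)),\hat\beta_i(S)\rangle$.
By Cauchy--Schwarz, its absolute value is at most $N^{-|S|/2}\sqrt{A_SB_S}$.
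Here $A_S$ is the sum of $\|\hat\alpha(U)\|_2^2$ over the $N^{|S|}$ sets of
the form $U(S,i)$, and $B_S=\E_i\|\hat\beta_i(S)\|_2^2$. Parseval's identity
gives $\sum_SA_S\le\E\|\alpha\|_2^2$ and $\sum_SB_S=\E\|\beta\|_2^2$. Apply
Cauchy--Schwarz once more.
\end{proof}

\begin{theorem}[Formal Version of Theorem~\ref{thm:lower}]\label{thm:lowerf}
There are absolute constants $c_0,\eps_0>0$ such that the following holds for
$\eps\le\eps_0$. Let $X$ be unconditional with $\kappa\ge\eps^{-2}$, or let
$X=\ell_p^n$ with $n\ge2^{p^*}/\eps$.
\begin{enumerate}
\item If a feature map $\eps$-approximates every ReLU over $X$ with norm $B$,
then $B\ge\kappa^{c_0/\eps}$.
\item Reliably or agnostically learning ReLUs over $X$ under the absolute
loss has SQ complexity at least $\kappa^{c_0\eps^{-2/3}}$.
\item For some $1$-Lipschitz activation, depending only on $\eps$, the same
tasks have SQ complexity at least $\kappa^{c_0/\eps}$.
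\end{enumerate}
\end{theorem}

\begin{proof}
Each part uses an even $t$ with $2\le t\le1/(2\eps)$. Under either
hypothesis, Lemma~\ref{lem:pattern} gives a $(t,N)$-pattern with
$N\ge\sqrt\kappa\ge2$.

\medskip\noindent\textbf{Kernels.} Let $t$ be the largest even integer at
most $1/(12\eps)$. Restricting the approximation to the pattern gives maps
$\alpha,\beta$, one bounded in norm by $1$ and the other by $B$, with
$|\langle\alpha(s),\beta(c)\rangle-\rec(Z/2t)|\le\eps$. The function
$P(z)=\E[\langle\alpha(s),\beta(c)\rangle\mid z]$ is then also within $\eps$
of $\rec(Z/2t)$.

Let $d_0$ be the least degree of a polynomial that approximates the
$\{0,1\}$-valued majority of $t-1$ bits to within $1/3$. Paturi~\cite{Paturi}
proved that $d_0=\Omega(t)$. Let $P'$ be $P$ with its Fourier terms of degree
at least $d_0$ removed. By Lemma~\ref{lem:fourier},
$|P-P'|\le BN^{-d_0/2}$.

Suppose this is at most $\eps$. Changing $z_t$ from $-1$ to $1$ raises
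$\rec(Z/2t)$ by $1/t$ if $z_1+\dots+z_{t-1}>0$, and by $0$ otherwise. So
\[
t\,\bigl(P'(z_1,\dots,z_{t-1},1)-P'(z_1,\dots,z_{t-1},-1)\bigr)
\]
approximates majority to within $4t\eps\le1/3$ and has degree below $d_0$.
This is a contradiction. Hence $B>\eps N^{d_0/2}$, which proves part~1.

\medskip\noindent\textbf{Statistical queries.} Let $\sigma$ take values in
$[0,1]$, and suppose that
\[
\rho:=\bigl|\E[\sigma(Z/2t)\,z_{[t]}]\bigr|\ge3\eps .
\]
Let $\chi=\pm z_{[t]}$, with the sign that makes this correlation positive.
One side of the pattern indexes inputs and the other indexes weight vectors.
Write $\theta$ for the index of a weight vector. Under $\D_\theta$, the index
of the input is uniform, and the label is $1$ if $\chi=1$ and $\eps$
otherwise. All labels are positive, so reliable and agnostic learning
coincide. Under $\D_0$, the input has the same distribution and the label is
independent and uniform on $\{\eps,1\}$.

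For any $[-1,1]$-valued function $g$ of the input,
\begin{equation}\label{eq:sq}
\E_\theta\bigl(\E_{\D_\theta}[g\chi]\bigr)^2\le N^{-t}.
\end{equation}
This is the term $S=[t]$ of Lemma~\ref{lem:fourier}, applied to $g$ and to
$\theta\mapsto\E_{\D_\theta}[g\chi]$.

Fix the learner's random bits and answer its $Q$ queries according to $\D_0$.
The queries and the output $h$ then do not depend on $\theta$. We may clip
$h$ to $[0,1]$. The expectations of a query $\varphi$ under $\D_\theta$ and
$\D_0$ differ by $\E_{\D_\theta}[g\chi]$, where
$g(\vx)=(\varphi(\vx,1)-\varphi(\vx,\eps))/2$. By~\eqref{eq:sq}, all answers
are valid for $\D_\theta$, except for a fraction $QN^{-t}/\tau^2$ of the
$\theta$.

Any $[0,1]$-valued $f$ has loss within $\eps/2$ of
$\frac12-\E_{\D_\theta}[f\chi]$. The neuron indexed by $\theta$ has
correlation $\rho$ with $\chi$. So $h$ succeeds only if
$\E_{\D_\theta}[h\chi]\ge\rho-2\eps\ge\eps$. By~\eqref{eq:sq}, this happens
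for at most a fraction $N^{-t}/\eps^2$ of the $\theta$. Averaging over the
random bits gives
\[
Q/\tau^2\ge\tfrac23N^t-\eps^{-2}.
\]

It remains to choose $t$. For the ReLU, the second difference of
$j\mapsto\rec(t-2j)$ is $2$ at $j=t/2$ and zero elsewhere. Summing by parts
twice,
\[
\rho=\frac1{2t\,2^t}\Bigl|\sum_j(-1)^j\binom tj\rec(t-2j)\Bigr|
=\frac1{t\,2^t}\binom{t-2}{t/2-1}\ge\frac1{6t^{3/2}}.
\]
Taking the largest even $t\le(18\eps)^{-2/3}$ proves part~2.

For part~3, let $\sigma(a)=(1+\cos(\pi ta))/(\pi t)$. Since
$\cos(\pi Z/2)=(-1)^{t/2}z_{[t]}$, we have $\rho=1/(\pi t)$. Take the largest
even $t\le1/(10\eps)$.
\end{proof}

The same lower bounds hold for unitarily invariant norms, by placing the
pattern on the diagonal.

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
If $\kappa(X_n)=n^{o(1)}$, then $g(\eps)=\sup_n\kappa(X_n)^{C/\eps}/n$ is
finite for all $C$ and $\eps$, and Theorem~\ref{thm:formal} gives both upper
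bounds. Otherwise $\kappa(X_n)\ge n^a$ for some $a>0$ and infinitely many
$n$. For each fixed small $\eps$, Theorem~\ref{thm:lowerf} then gives SQ
complexity at least $n^{ac_0\eps^{-2/3}}$ for infinitely many $n$. The
exponent is unbounded as $\eps\to0$.
\end{proof}

\section{Conclusions and Open Problems}

Among unconditional norms, what makes the sphere tractable is that neither
the domain nor the set of weights contains a large cube. Three questions
remain.

First, our SQ bounds match for Lipschitz activations when
$\kappa\ge\eps^{-2}$. For the ReLU itself they leave the exponent of $\kappa$
between $\eps^{-2/3}$ and $\eps^{-1}$.

Second, we do not know whether the running time of Theorem~\ref{thm:formal}
can be achieved for every unconditional norm given only by an evaluation
oracle.

Third, what is the right parameter for arbitrary norms? For kernels, copies
of $\ell_1^k$ and $\ell_\infty^k$ are no longer the only obstacle.
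James~\cite{J78} constructed a nonreflexive space of type~2, and type~2
bounds the dimension of such copies at any fixed distortion. Nonreflexivity
supplies vectors in the two unit balls with
$\vw_i\cdot\vx_j=\frac12\mathbb I(i\le j)$~\cite{J64}. Approximating an
$m\times m$ part of this array to within $1/8$ requires norm
$\Omega(\log m)$~\cite{FSSS}.

\end{document}
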